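# Limits of second-order convex splitting for gradient flows with Ehrlich–Schwoebel type energy: nonquadratic concave terms and thin film epitaxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wang, Wang, and Wise proved that their second-order convex splitting scheme is unconditionally energy stable when the concave energy density is quadratic. They asked whether this hypothesis can be removed, in particular so as to obtain a stable linear scheme for epitaxial growth without slope selection. We give a negative answer to both parts of the question. Stability here means that a solution with two equal starting values never exceeds its initial energy. For every smooth nonquadratic concave density, we construct a convex density for which stability fails. For the model without slope selection, we show that the linear scheme fails for every splitting constant when the surface diffusion parameter $\epsilon$ is small and the time step satisfies $k\ge C\epsilon^2$. The same holds for a two-parameter family of schemes that includes the stabilized second-order backward differentiation scheme. For the linear convex splitting scheme we also prove an energy law when $k\le c\epsilon^2$, so the exponent is sharp; $c$ and $C$ depend on the splitting constant. On finite difference grids that do not resolve $\epsilon$, we construct time-periodic solutions.

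**Key words.** energy stability, convex-concave decomposition, second-order scheme, time step restriction, epitaxial growth

**AMS subject classifications.** 65M12, 65M06, 37L65

## 1. Introduction

The height $\phi$ of an epitaxially growing film is often modeled by the $L^2$ gradient flow of

$$E(\phi)=\int_\Omega\Big(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2\Big)\,d\mathbf x. \tag{1.1}$$

Here $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $\phi$ has mean zero, and $F$ describes the Ehrlich–Schwoebel effect. The model without slope selection has

$$F(\mathbf y)=-\tfrac12\ln(1+|\mathbf y|^2),\qquad -I\le D^2F\le\tfrac18 I. \tag{1.2}$$

Large systems correspond to small $\epsilon$ and coarsen slowly. One therefore wants schemes that remain stable with steps much longer than the intrinsic time scale $\epsilon^2$.

Convex splitting [6] writes $F=F_++F_-$ and treats the convex part $F_+$ implicitly and the concave part $F_-$ explicitly. For (1.2) one may take

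$$F_+(\mathbf y)=\frac A2|\mathbf y|^2,\qquad F_-=F-F_+,\qquad A\ge\frac18. \tag{1.3}$$

At first order this gives a linear, unconditionally energy stable scheme [3]. Shen, Wang, Wang, and Wise [15] constructed a second-order scheme with an unconditional energy law, assuming that $F_-$ is quadratic. In [15, section 7] they asked whether the scheme has an energy law for general concave $F_-$. They pointed out that a positive answer would give a linear, second-order, unconditionally stable scheme for (1.2).

Later work has avoided this difficulty by changing the scheme. The method of [5] is nonlinear and is solved by a linear iteration. The linear multistep methods of [4, 11] add an artificial biharmonic regularization whose coefficient grows with the time step. Multistage methods offer another route [7].

Without regularization, the available energy laws for linear multistep schemes are conditional. Li, Quan, and Yang [9] treat a third-order scheme for (1.2) when $k\le c\epsilon^2$, and observe small energy fluctuations numerically at large steps. Quan, Wang, Wang, and Xu [14] give general sufficient conditions, together with an order barrier for one testing procedure. These results leave open whether a large constant $A$ in (1.3) removes the restriction on $k$. To our knowledge, the question in [15] has not been settled.

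We prove the following results, with energy stability understood as in Definition 2.1.

1. The quadratic hypothesis is necessary. A smooth concave $F_-$ gives an unconditionally stable scheme for all smooth convex $F_+$ only if it is a polynomial of degree at most two (Theorem 3.1).
2. For the physical density (1.2) and **every** $A>0$, the linear scheme is not energy stable when $\epsilon$ is small and $k/\epsilon^2$ is large. The energy can then exceed its initial value by any amount prescribed in advance. This holds for a whole family of two-step schemes (Theorem 4.1).
3. For (1.2)–(1.3), the scheme of [15] has an energy law when $k\le32\epsilon^2/(3A+5)^2$ (Theorem 5.1). The power of $\epsilon$ in the previous statement is therefore optimal.

The second result is the main one. Counterexamples for two-step recursions are commonly obtained by designing a nonlinearity to fit an orbit, as for the heavy-ball method in [8]. In that setting, the work around a cycle is related to the error of the trapezoidal rule in [12]. Quadrature error supplies the energy in our example too. Here, however, the nonlinearity is prescribed and analytic, and $A$ may be arbitrarily large compared with its Lipschitz constant, so the orbit has to be found in the given equation. A different limitation of second-order convex splitting, the loss of pointwise monotonicity with a quadratic concave part, is studied in [10].

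Section 2 sets out the schemes. Section 3 treats general concave densities, and section 4 treats the model without slope selection. The conditional energy law is proved in section 5. Section 6 constructs periodic solutions of fully discrete schemes, and section 7 contains concluding remarks.

## 2. The schemes and the notion of stability

With $\mathbf y^n=\nabla\phi^n$, the scheme of [15] is

$$\frac{\phi^{n+1}-\phi^n}{k}+\frac{\epsilon^2}{2}\Delta^2(\phi^{n+1}+\phi^n)-\nabla\cdot\int_0^1\nabla F_+\big(\mathbf y^n+s(\mathbf y^{n+1}-\mathbf y^n)\big)ds
=\nabla\cdot\Big(\frac32\nabla F_-(\mathbf y^n)-\frac12\nabla F_-(\mathbf y^{n-1})\Big). \tag{2.1}$$

Each step is the Euler–Lagrange equation of a strictly convex functional. Our examples have smooth data depending on one variable. For such data a solution exists by minimization in $H^2(\mathbb R/2\pi\mathbb Z)\subset C^1$, and it is smooth by elliptic regularity.

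We also consider the two-step implicit-explicit family of [1], applied with $F_+=\frac A2|\mathbf y|^2$. Put

$$Xa^n=(1+\gamma)a^n-\gamma a^{n-1},\qquad\delta^2a^n=a^{n+1}-2a^n+a^{n-1}.$$

The resulting linear schemes are

$$\frac{(\gamma+\frac12)\phi^{n+1}-2\gamma\phi^n+(\gamma-\frac12)\phi^{n-1}}k+\epsilon^2\Delta^2X\phi^n+\omega(\epsilon^2\Delta^2-A\Delta)\delta^2\phi^n=\nabla\cdot X\big[\nabla F(\mathbf y^n)\big], \tag{2.2}$$

where we assume

$$A>0,\qquad\gamma>0,\qquad\omega\ge\frac{1+2\gamma}4. \tag{2.3}$$

The choice $\gamma=\omega=\frac12$ is (2.1) with the splitting (1.3). The choice $\gamma=\frac12$, $\omega=\frac34$ gives the more dissipative treatment of surface diffusion mentioned in [15]. The choice $\gamma=\omega=1$ is the second-order backward differentiation scheme with a stabilization of the type used in [16].

**Definition 2.1.** A scheme is *energy stable* at $(\epsilon,k)$ if every solution with smooth starting values $\phi^{-1}=\phi^0$ satisfies $E(\phi^n)\le E(\phi^0)$ for all $n\ge0$.

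This property follows from the decay of any modified energy that dominates $E(\phi^n)$ and equals it when the time levels coincide. The law in [15, Theorem 2.1] is of this kind. A counterexample to Definition 2.1 therefore excludes all such laws, whatever the form of the correction terms.

A scaling argument extends examples from an interval of values of $\epsilon$ to all small values.

**Lemma 2.2.** *Let $B\ge0$, $0<\epsilon_1<\epsilon_2$, and $k_1>0$. Suppose that, for all $\epsilon\in[\epsilon_1,\epsilon_2]$ and $k\ge k_1$, the scheme (2.1) or (2.2) has a smooth solution with $\phi^{-1}=\phi^0$ and $E(\phi^n)>E(\phi^0)+B$ for some $n$. Then it has such a solution whenever $0<\epsilon\le\epsilon_2-\epsilon_1$ and $k\ge k_1\epsilon^2/\epsilon_1^2$.*

*Proof.* Choose an integer $q$ with $q\epsilon\in[\epsilon_1,\epsilon_2]$. Then $q^2k\ge k_1$. If $\phi^n$ solves the scheme with parameters $(q\epsilon,q^2k)$, then $q^{-1}\phi^n(q\mathbf x)$ solves it with parameters $(\epsilon,k)$. The corresponding energies are equal. ∎

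## 3. General concave densities

Suppose first that $F_-$ is a concave polynomial of degree at most two, with Hessian $-Q$. The calculation in [15, Theorem 2.1] shows that

$$E(\phi^n)+\frac14\int_\Omega Q(\mathbf y^n-\mathbf y^{n-1})\cdot(\mathbf y^n-\mathbf y^{n-1})\,d\mathbf x$$

is nonincreasing, for every convex $F_+$ and all $\epsilon,k$. No other smooth concave density gives stability in this generality.

**Theorem 3.1.** *Let $F_-$ be smooth and concave, and not a polynomial of degree at most two. There are a smooth convex $F_+$ and constants $\epsilon_*,C_*>0$ such that (2.1) is not energy stable for any $0<\epsilon\le\epsilon_*$ and $k\ge C_*\epsilon^2$. If $F_-$ is radial, then $F_+$ can be chosen radial with $F$ bounded below.*

*Proof. Step 1: the convex density.* There is $\mathbf p\in\mathbb Z^d$ such that $W(u)=-F_-(u\mathbf p)$ has $W'''\not\equiv0$. Otherwise, by scaling and continuity, $F_-$ would be quadratic on every line through the origin, and so would equal its second Taylor polynomial.

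Since $W''\ge0$, we have $W''>0$ wherever $W'''\ne0$. Choose a compact interval $\mathcal I$, not containing zero, on which $W'''\ne0$. Let $u_0$ be an interior point. Take a smooth $\zeta$ supported in $\mathcal I$, with $\zeta(u)=u-u_0$ near $u_0$, and set

$$G(u)=\tfrac12u^2-u_0\zeta(u),\qquad H=W+\tau^2G.$$

Then $G(u)=u^2/2$ near zero and $G'(u)=u-u_0$ near $u_0$. For small $\tau>0$ we have $\inf H''>0$. Define $F_+(\mathbf y)=H(\mathbf p\cdot\mathbf y/|\mathbf p|^2)$. This function is convex, and $F(u\mathbf p)=\tau^2G(u)$.

In the radial case, take $\mathbf p=\mathbf e_1$ and $\mathcal I\subset(0,\infty)$, replace $G(u)$ by $G(|u|)$, and put $F_+(\mathbf y)=H(|\mathbf y|)$.

*Step 2: a scalar recursion.* Write $H[a,b]=\int_0^1H'(b+s(a-b))\,ds$ and consider

$$H[a_{n+1},a_n]=\tfrac32W'(a_n)-\tfrac12W'(a_{n-1}),\qquad a_{-1}=a_0. \tag{3.1}$$

Since $\partial_aH[a,b]\ge\frac12\inf H''$, this defines smooth maps $a_n=\Psi_n(a_0)$ on $\mathbb R$. Also $\Psi_n(0)=0$.

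Put $q_n=(a_n-a_{n-1})/\tau$. Subtract $W'(a_n)$ from (3.1) and divide by $\tau$. The implicit function theorem and Taylor expansion give

$$\tfrac12W''(a_n)(q_{n+1}-q_n)+\tau\Big(\tfrac5{12}W'''(a_n)q_n^2+G'(a_n)\Big)=O(\tau^2),$$

locally uniformly for $(a_n,q_n)\in\mathcal I\times\mathbb R$. Thus (3.1) agrees to $O(\tau^2)$ per step with Euler's method for

$$\dot a=q,\qquad W''(a)\dot q=-\tfrac56W'''(a)q^2-2G'(a). \tag{3.2}$$

Near $(u_0,0)$ this system has the first integral

$$\tfrac14W''(a)^{5/3}q^2+\int_{u_0}^aW''(s)^{2/3}(s-u_0)\,ds.$$

Its level curves near $(u_0,0)$ are periodic orbits. Because $W''$ is strictly monotone, the two turning points of such an orbit lie at different distances from $u_0$. Let $a_0$ be the nearer one. Then $G$ is strictly larger at the other. By convergence to (3.2) on bounded time intervals, we can fix $\tau$ and $n$ with

$$G(a_n)>G(a_0). \tag{3.3}$$

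*Step 3: the full scheme.* For $\phi^i=\Phi^i(\mathbf p\cdot\mathbf x)$ and $u^i=(\Phi^i)'$, one integration of (2.1) gives

$$\frac1k(-\partial^2)^{-1}(u^{i+1}-u^i)-\frac{\epsilon^2|\mathbf p|^4}2(u^{i+1}+u^i)''+H[u^{i+1},u^i]=\tfrac32W'(u^i)-\tfrac12W'(u^{i-1})+c_i. \tag{3.4}$$

The constant $c_i$ is determined by the condition that $u^{i+1}$ have mean zero.

For small $\nu>0$, choose a smooth periodic $\chi$ with values between $0$ and $a_0$. We require that $\chi=a_0$ on an interval of length $\nu$ and that its support have measure at most $\nu+\nu^2$. Let $u^{-1}=u^0$ be $\chi$ minus its mean, and put $e^i=u^i-\Psi_i(\chi)$. We claim that

$$\|e^i\|_\infty\le C\nu,\qquad -1\le i\le n, \tag{3.5}$$

provided that $k\ge1/\nu$ and $\epsilon$ is small in terms of $\nu$. Here $C$ is independent of $\nu,\epsilon,k$.

The claim holds for $i=-1,0$. Assume it up to level $i$. Subtracting (3.1) from (3.4) gives

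$$-\frac{\epsilon^2|\mathbf p|^4}2(e^{i+1}+e^i)''+b=c_i+r,\qquad b=H[u^{i+1},u^i]-H[\Psi_{i+1}(\chi),u^i],$$

where $\|r\|_\infty\le C\nu(1+\|e^{i+1}\|_\infty)$. At each point, $b$ is a smooth increasing function of $e^{i+1}$. It vanishes at zero and its slope is at least $\frac12\inf H''$.

Let $x_+$ be a maximum point of $e^{i+1}+e^i$. The mean of $e^{i+1}$ is $O(\nu)$, so

$$e^{i+1}(x_+)\ge\max e^{i+1}-C\nu\ge-C\nu.$$

Hence $-C\nu\le b(x_+)\le c_i+\|r\|_\infty$. The corresponding inequalities at a minimum point show that $|c_i|\le C\nu+\|r\|_\infty$. The lower bound on the slope of $b$, used at these two points, now gives $\|e^{i+1}\|_\infty\le C(\nu+\|r\|_\infty)$. For small $\nu$ this proves (3.5).

Since $G(u)=u^2/2$ near zero, (3.5) implies $\int_0^{2\pi}G(u^i)=\nu G(a_i)+O(\nu^2)$. Therefore

$$\frac{E(\phi^n)-E(\phi^0)}{(2\pi)^{d-1}}\ge\tau^2\nu\big(G(a_n)-G(a_0)\big)-C\nu^2-\frac{\epsilon^2|\mathbf p|^4}2\int_0^{2\pi}(\chi')^2.$$

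By (3.3), this is positive for a small fixed $\nu$ and all sufficiently small $\epsilon$. Lemma 2.2 completes the proof. ∎

## 4. Application to thin film epitaxy

The convex density in Theorem 3.1 was designed to cancel most of $F_-$. We now fix the total density and take the convex part to be quadratic. Let $F$ be smooth, put $f(u)=-\frac d{du}F(u\mathbf e_1)$, and assume that

$$f\text{ is odd},\qquad f\not\equiv0,\qquad\sup_u\,(1+|u|)|f(u)|<\infty. \tag{4.1}$$

For (1.2) we have $f(u)=u/(1+u^2)$, so (4.1) holds.

**Theorem 4.1.** *Assume (2.3) and (4.1). For every $B\ge0$ there are $\epsilon_*,C_*>0$, depending on $B,f,A,\gamma,\omega$, with the following property. Whenever $0<\epsilon\le\epsilon_*$ and $k\ge C_*\epsilon^2$, there is a trigonometric polynomial $\phi^0=\phi^{-1}$ for which the solution of (2.2) satisfies*

$$E(\phi^n)>E(\phi^0)+B\quad\text{for some }n.$$

The idea is as follows. For large $k$, the term $-\omega A\Delta\delta^2\phi^n$ acts as inertia, and the scheme resembles a weakly damped wave equation. We release a standing wave with slope of order $\eta N^2$, which becomes flat after $N$ steps and reverses after $2N$ steps. Damping removes energy of order $\eta^2N$.

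The nonlinear force is appreciable only where the slope is of order one. We arrange for step $N$ to sample this force on half of the domain, which supplies energy of order $\eta N$. For small $\eta$ the gain exceeds the loss. The main work is to control the force near the nodes of the wave, where it is never small.

### 4.1. The linear part

We first set $1/k=0$ and write $\epsilon^2=\omega A\theta^2$. We consider solutions depending only on $x=x_1$, with odd slope $u^n=\partial_x\phi^n$. For a sine series $w=\sum_{m\ge1}w_m\sin mx$ on $(0,\pi)$, let

$$\|w\|_s^2=\frac\pi2\sum_mm^{2s}w_m^2.$$

With $g^n=f(u^n)$, the scheme becomes

$$\delta^2u_m^n+\Lambda_mXu_m^n=\frac{\beta_m}{\omega A}Xg_m^n,\qquad\beta_m=\frac1{1+\omega\theta^2m^2},\quad\Lambda_m=\theta^2m^2\beta_m. \tag{4.2}$$

Let $S_m$ and $R_m$ solve the homogeneous recursion with $S_m(0)=0$, $S_m(1)=1$, and $R_m(-1)=R_m(0)=1$.

**Lemma 4.2.** *For all $m\ge1$, $n\ge0$, and $\theta>0$,*

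$$\beta_m|S_m(n)|\le C\min\{n,(\theta m)^{-1}\}, \tag{4.3}$$

*with $C$ depending only on $\omega$. For fixed $m$, small $\theta$, and $0\le n\le4/\theta$,*

$$S_m(n)=r^{n-1}\frac{\sin n\vartheta}{\sin\vartheta},\qquad r^2=1-\gamma\Lambda_m,\qquad\vartheta=m\theta+O(\theta^3), \tag{4.4}$$

$$R_m(n)=(1+O(\theta^2))\,e^{-\gamma m^2\theta^2n/2}\cos\Big(m\theta\big(n+\tfrac{1-\gamma}2\big)+O(\theta^2)\Big). \tag{4.5}$$

*The implied constants depend only on $m,\gamma,\omega$.*

*Proof.* Drop the index $m$, and put

$$d_n=S(n)-S(n-1),\qquad\sigma_n=\tfrac12\big(S(n)+S(n-1)\big),\qquad\kappa=1-\tfrac{1+2\gamma}4\Lambda.$$

By (2.3), $\kappa\ge1-\omega\Lambda=\beta$. The recursion reads

$$\kappa(d_{n+1}-d_n)+\tfrac\Lambda2(\sigma_{n+1}+\sigma_n)+\tfrac{\gamma\Lambda}2(d_{n+1}+d_n)=0.$$

Multiplication by $d_{n+1}+d_n=2(\sigma_{n+1}-\sigma_n)$ shows that $\kappa d_n^2+\Lambda\sigma_n^2$ is nonincreasing. Its value at $n=1$ is $1-\gamma\Lambda/2\le1$. Hence

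$$\beta|d_n|\le\beta^{1/2}\le\min\{1,(\sqrt\omega\,\theta m)^{-1}\},\qquad\beta|\sigma_n|\le(\theta m)^{-1}.$$

Since $S(n)=\sum_{i\le n}d_i=\sigma_n+d_n/2$, we obtain (4.3).

The characteristic polynomial is $z^2-(2-(1+\gamma)\Lambda)z+1-\gamma\Lambda$. For small $\theta$ its roots are $re^{\pm i\vartheta}$, and evaluation at $z=1$ gives $(1-r)^2+4r\sin^2(\vartheta/2)=\Lambda$. This proves (4.4). Finally,

$$R(n)=r^n(\cos n\vartheta-t\sin n\vartheta),\qquad t=\frac{r-\cos\vartheta}{\sin\vartheta}=\frac{1-\gamma}2m\theta+O(\theta^3),$$

which gives (4.5). ∎

Let $U^n$ be the homogeneous solution with the same starting values $u^{-1}=u^0$, and put $w^n=u^n-U^n$. Variation of constants gives

$$w^n=\sum_{i=0}^{n-1}\mathcal G_{n,i}g^i, \tag{4.6}$$

where $\mathcal G_{n,i}$ has the Fourier multiplier

$$\frac{\beta_m}{\omega A}\big[(1+\gamma)S_m(n-i)-\gamma S_m(n-i-1)\big].$$

For $i=0$ the factor $1+\gamma$ is replaced by $1$. By (4.3),

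$$\|\mathcal G_{n,i}g\|_{s+t}\le C\theta^{-1}\big(\theta(n-i)\big)^{1-t}\|g\|_s,\qquad0\le t\le1. \tag{4.7}$$

Write $\rho(x)=\sin x$. We shall also use

$$\|\rho^{-s}w\|_0\le C\|w\|_s,\qquad\|g\|_{-s}\le C\|\rho^sg\|_0,\qquad0\le s\le1. \tag{4.8}$$

For $s=1$ the first inequality is Hardy's inequality on $H_0^1(0,\pi)$. The other values of $s$ follow by interpolation of weighted $L^2$ spaces [2, Chapter 5]. The second inequality is the dual of the first.

### 4.2. The starting values

Fix $u_*\in\mathbb R$ with $f_*=f(u_*)>0$, and set

$$\eta=\frac{f_*}{16\pi\gamma\omega A}. \tag{4.9}$$

For an integer $\ell$ to be fixed in Lemma 4.4, define

$$v(x)=\sin x+\ell^{-3/2}\sum_{i=1}^\ell\sin(2i-1)x=\sin x+\ell^{-3/2}\frac{\sin^2\ell x}{\sin x}.$$

Since $\sum_{i\le\ell}(2i-1)^2\le4\ell^3/3$, this profile satisfies

$$v\ge\rho\ \text{ on }(0,\pi),\qquad v(\pi-x)=v(x),\qquad\|v\|_1^2\le8,\qquad v'(0)=1+\sqrt\ell. \tag{4.10}$$

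It can thus be made arbitrarily steep at the nodes while its $H^1$ norm, which determines the damping, stays bounded. Choose $x_0\in(0,\pi/4)$ such that $v\ge\sqrt\ell\,\rho$ on $[0,2x_0]$.

Let $M\ge1$ and an integer $J\ge2$ be further parameters. For a large integer $N$, let $\theta\sim\pi/(2N)$ be the smaller positive root of

$$\theta\Big(N+\frac{1-\gamma}2\Big)=\frac\pi2+\frac{M\theta^2}\eta. \tag{4.11}$$

Put $\varsigma_m=\sin(m\pi/2)$ and $V_J=\operatorname{span}\{\sin mx:m\le J,\ m\text{ even}\}$. We take

$$u^{-1}=u^0=-\frac\eta{\theta^2}\sum_{m\text{ odd}}\frac{\varsigma_mv_m}m\sin mx+c,\qquad c\in V_J. \tag{4.12}$$

The parameters will be chosen in the order $\ell,M,J,N$. For the rest of this section, $C$ depends only on $f,A,\gamma,\omega$. A constant $K$ may also depend on $\ell$, but **not** on $M,J,c,N$. Constants in $O(\cdot)$ may depend on everything except $N$.

In the next two lemmas, $c$ ranges over a fixed bounded subset of $V_J$, and $N$ is sufficiently large in terms of that set and of $\ell,M,J$. The subscripts $\mathrm o$ and $\mathrm e$ denote the parts of a sine series with odd and even frequencies.

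**Lemma 4.3.** *We have $\|U_{\mathrm o}^N-Mv\|_{1/8}\le K$, and*

$$|U^{N+j}(x)|\ge\frac{\eta|j|}{4\theta}\rho(x),\qquad1\le|j|\le N. \tag{4.13}$$

*If $\theta|j|\le x_0$ and $\min\{x,\pi-x\}\le x_0$, the right side of (4.13) may be multiplied by $\sqrt\ell$.*

*Proof.* For odd $m\le2\ell-1$ and $|j|\le N$, (4.5) and (4.11) give

$$R_m(N+j)=-\varsigma_m(1+O(\theta))\sin\Big(m\theta j+\frac{mM\theta^2}\eta+O(\theta^2)\Big),$$

with constants independent of $M$ and $J$. Taking $j=0$ proves the first assertion once $M\theta\le1$. For $j\ne0$, the inequality $|\sin mx|\le m\rho(x)$ gives

$$U^{N+j}(x)=\frac\eta{\theta^2}Z(\theta j,x)+O(|j|)\rho(x),$$

where

$$Z(s,x)=\sum_m\frac{v_m}m\sin ms\,\sin mx=\frac12\int_{x-s}^{x+s}v.$$

The function $Z$ is odd in $s$. For $s,x\in[0,\pi]$, oddness of $v$ about $0$ and $\pi$ reduces the interval of integration to a subinterval of $[0,\pi]$. Hence $Z(s,x)\ge\sin s\sin x$, with an additional factor $\sqrt\ell$ in the region specified in the lemma.

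For large $N$ we have $\sin(\theta|j|)\ge\theta|j|/2$, and the remainder is at most half of the resulting lower bound. ∎

### 4.3. Control of the nonlinear term

The next lemma gives compactness at step $N$. It also shows that the force at all other steps has little effect on the low frequencies.

**Lemma 4.4.** *If $\ell$ is sufficiently large in terms of $f,A,\gamma,\omega$, then*

$$\|w^N\|_{1/8}\le K,\qquad\sum_{0\le i<2N,\ i\ne N}\int_0^\pi\rho\,|g^i|\,dx\le K\theta^{1/2}. \tag{4.14}$$

*Proof.* Put $y_n=1+\|w^n\|_{1/4}$, and let $i=N+j$ with $j\ne0$. By (4.1),

$$|U^i||g^i|\le|u^if(u^i)|+|w^i||f(u^i)|\le C(1+|w^i|). \tag{4.15}$$

Combining this with (4.13) and both inequalities in (4.8), we find

$$\|g^i\|_{-3/4}\le C\|\rho^{3/4}g^i\|_0\le\frac{C\theta}{\eta|j|}\big\|\rho^{-1/4}(1+|w^i|)\big\|_0\le\frac{C\theta}{\eta|j|}y_i. \tag{4.16}$$

If $\theta|j|>x_0$, then (4.7) with $t=1$ gives $\|\mathcal G_{n,i}g^i\|_{1/4}\le K\theta y_i$.

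If $\theta|j|\le x_0$, split $g^i$ into its restriction to $\min\{x,\pi-x\}\le x_0$ and the remainder. The first part satisfies (4.16) with an additional factor $\ell^{-1/2}$. Its contribution is therefore at most $Cy_i/(\eta\sqrt\ell\,|j|)$. We fix $\ell$ so that $C/(\eta\sqrt\ell)\le1/16$. The remainder has $L^2$ norm at most $K\theta y_i/|j|$, and we apply (4.7) to it with $t=1/4$.

In both cases we obtain

$$\|\mathcal G_{n,i}g^i\|_{1/4}\le\Big(\frac1{16|j|}+K\theta+\frac{K(\theta(n-i))^{3/4}}{|j|}\Big)y_i. \tag{4.17}$$

*Before step $N$.* Here $n-i\le|j|$, so the coefficient in (4.17) is at most $1/(16|j|)+K\theta^{3/4}|j|^{-1/4}$. The sum $\sum_{j\le N}\theta^{3/4}j^{-1/4}$ is bounded. Thus (4.6) and the discrete Gronwall inequality give

$$y_{N-l}\le K(\theta l)^{-1/16},\qquad1\le l\le N. \tag{4.18}$$

Using (4.16) again, now with $t=7/8$ in (4.7), we get

$$\|w^N\|_{1/8}\le K\sum_{l=1}^N\frac{(\theta l)^{1/8}}l\,y_{N-l}\le K\sum_{l=1}^N\frac{(\theta l)^{1/16}}l\le K.$$

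*After step $N$.* Let $n=N+l$ with $1\le l\le N$. By (4.7), (4.16), and (4.18), the terms with $i<N$ contribute at most $K\theta^{-1/16}$ to $y_n$. Since $f$ is bounded, the term $i=N$ contributes at most $C\theta^{-1/4}l^{3/4}$. Define

$$z_l=\max_{1\le j\le l}\theta^{1/4}j^{-3/4}y_{N+j}.$$

From (4.17) and $\sum_{j<l}j^{-1/4}\le\frac43l^{3/4}$, it follows that

$$z_l\le K+\frac1{12}z_l+K\sum_{j=1}^{l-1}\theta^{3/4}j^{-1/4}z_j.$$

Gronwall's inequality gives $z_l\le K$. Together with (4.18), this shows that

$$y_{N+j}\le K\theta^{-1/4}|j|^{3/4},\qquad1\le|j|\le N. \tag{4.19}$$

*The total force.* Distinguishing the cases $|w^i|\le|U^i|/2$ and $|w^i|>|U^i|/2$, we have

$$|g^i|\le\frac C{|U^i|}+C\Big(\frac{|w^i|}{|U^i|}\Big)^{3/2}.$$

Hölder's inequality and (4.8) give

$$\int_0^\pi\rho^{-1/2}|w^i|^{3/2}\le\|\rho^{-1/4}w^i\|_0^{3/2}\Big(\int_0^\pi\rho^{-1/2}\Big)^{1/4}\le Cy_i^{3/2}.$$

By (4.13) and (4.19), therefore,

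$$\int_0^\pi\rho\,|g^i|\le\frac{K\theta}{|j|}+K\theta^{9/8}|j|^{-3/8}.$$

Summation over $j$ proves the second estimate in (4.14). ∎

### 4.4. The energy gain

The bound on $w^N$ is not small, so it does not determine the force at step $N$. We use the correction $c$ in (4.12) to prescribe that force approximately.

**Lemma 4.5.** *One can fix $M$ and $J$ so that, for every large $N$, there is $c\in V_J$, bounded independently of $N$, for which*

$$\int_0^\pi v\,g^N\,dx\ge\frac{f_*}2. \tag{4.20}$$

*Proof.* Let $Y=u_{\mathrm o}^N$ and $\sigma(x)=\operatorname{sign}(\cos x)$. By Lemmas 4.3 and 4.4,

$$\|Y-Mv\|_{1/8}+\|w_{\mathrm e}^N\|_{1/8}\le K. \tag{4.21}$$

Our target for $u^N$ is $Y+\sigma(u_*-Y)$. It equals $u_*$ on $(0,\pi/2)$ and $2Y-u_*$ on $(\pi/2,\pi)$. As $M\to\infty$, the latter function tends to infinity in measure, uniformly under (4.21). The function $f$ is bounded and vanishes at infinity, and $\int_0^{\pi/2}v\ge1$. We can therefore fix $M$ so that (4.21) implies

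$$\int_0^\pi v\,f\big(Y+\sigma(u_*-Y)\big)\,dx\ge\tfrac34f_*. \tag{4.22}$$

Define $\Xi(c)=\sigma(u_*-Y)-w_{\mathrm e}^N$. This function is antisymmetric about $\pi/2$, so it contains only even frequencies. By (4.21), it lies in a compact set $\mathcal K\subset L^2(0,\pi)$ that is independent of $J,c,N$.

Let $P_J$ be the projection onto frequencies at most $J$. Then $I-P_J\to0$ uniformly on $\mathcal K$. Since $f$ is bounded and uniformly continuous, we can fix $J$ so large that subtracting any element of $(I-P_J)\mathcal K$ from the argument of $f$ changes the integral in (4.22) by at most $f_*/4$.

Write $U_{\mathrm e}^N=Tc$. The operator $T$ is diagonal on $V_J$, and by (4.5) its entries $R_m(N)$ tend to $\pm1$. Thus $\|T^{-1}\|\le2$ for large $N$.

Consider the closed ball in $V_J$ of radius $2\max_{\xi\in\mathcal K}\|\xi\|_0$, and take $N$ so large that Lemmas 4.3 and 4.4 apply on it. The continuous map $c\mapsto T^{-1}P_J\Xi(c)$ sends this ball into itself. By Brouwer's theorem it has a fixed point, and at that point

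$$u^N=Y+Tc+w_{\mathrm e}^N=Y+\sigma(u_*-Y)-(I-P_J)\Xi(c).$$

The choice of $J$ now gives (4.20). ∎

*Proof of Theorem 4.1.* Take the starting values from Lemma 4.5, and let $m\le2\ell-1$ be odd. By Lemma 4.2,

$$R_m(2N)=-1+\tfrac\pi2\gamma m^2\theta+O(\theta^2),$$

and the multiplier of $\mathcal G_{2N,N}$ is $\varsigma_m/(\omega Am\theta)+O(1)$. Since $|g_m^i|\le m\int_0^\pi\rho|g^i|$, (4.3) and (4.14) show that the terms $i\ne N$ in (4.6) contribute $O(\theta^{-1/2})$ to $u_m^{2N}$. Consequently

$$\varsigma_m\,m\,u_m^{2N}=\frac{\eta v_m}{\theta^2}+\frac1\theta\Big(\frac{g_m^N}{\omega A}-\frac\pi2\gamma\eta m^2v_m\Big)+O(\theta^{-1/2}).$$

On the other hand, $\varsigma_mmu_m^0=-\eta v_m/\theta^2$.

The remaining frequencies contribute a nonnegative amount to $\|u^{2N}\|_1^2$, and only $\|c\|_1^2=O(1)$ to $\|u^0\|_1^2$. Squaring, summing, and using $\epsilon^2=\omega A\theta^2$, we obtain

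$$\begin{aligned}\frac{\epsilon^2}2\big(\|u^{2N}\|_1^2-\|u^0\|_1^2\big)&\ge\frac\eta\theta\Big(\int_0^\pi v\,g^N\,dx-\frac\pi2\gamma\omega A\eta\,\|v\|_1^2\Big)-O(\theta^{-1/2})\\&\ge\frac{\eta f_*}{4\theta}-O(\theta^{-1/2}).\end{aligned}$$

The second line follows from (4.9), (4.10), and (4.20).

By (4.1), $|F(u\mathbf e_1)-F(0)|\le C\ln(2+|u|)$. Both $u^0$ and $u^{2N}$ have $L^2$ norm $O(\theta^{-2})$. Jensen's inequality therefore bounds the change in the Ehrlich–Schwoebel energy by $O(\ln N)$. Hence $E(\phi^{2N})-E(\phi^0)\to+\infty$ as $N\to\infty$.

Fix $N$, and with it the starting values, so that this difference exceeds $B+1$. In Fourier variables, one step of (2.2) applies bounded multipliers to $u^n,u^{n-1}$ and multipliers of order $m^{-2}$ to $g^n,g^{n-1}$. These depend continuously on $(\epsilon,1/k)\in(0,\infty)\times[0,\infty)$, with locally uniform bounds. So $u^{2N}$ depends continuously on $(\epsilon,1/k)$ in $H^1$.

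The energy increase thus exceeds $B$ for all $\epsilon$ in some interval and all sufficiently large $k$. Lemma 2.2, whose scaling preserves trigonometric polynomials, completes the proof. ∎

## 5. An energy law for small time steps

For fourth-order flows, conditional energy laws such as those in [9, 14] use the numerical dissipation $\epsilon^2\|\Delta(\phi^{n+1}-\phi^n)\|^2$. The Crank–Nicolson term in (2.1) does not provide it. We use the concavity of $F_-$ and the difference of two consecutive steps instead. In this section $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$.

**Theorem 5.1.** *Let $F_+=\frac A2|\mathbf y|^2$ with $A\ge0$, and let $-LI\le D^2F_-\le0$ with $L>0$. Suppose that*

$$\frac A2+\sqrt{\frac{2\epsilon^2}k}\ge\frac{5L}4. \tag{5.1}$$

*For a solution of (2.1), put $\mathbf z^n=\nabla F_-(\mathbf y^{n-1})-\nabla F_-(\mathbf y^n)$ and*

$$\widetilde E^n=E(\phi^n)+\frac1k\|\phi^n-\phi^{n-1}\|^2+\frac{\|\mathbf z^n\|^2}{2L}+\frac{\|\mathbf z^{n-1}\|^2}{10L}.$$

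*Then $\widetilde E^{n+1}\le\widetilde E^n$ for $n\ge1$. If $\phi^{-1}=\phi^0$, then also $\widetilde E^1\le E(\phi^0)$. In particular, the scheme is energy stable.*

*Proof.* Set $V=-F_-$ and $\mathbf d^n=\mathbf y^n-\mathbf y^{n-1}$. Let $P$ be the orthogonal projection onto gradients of periodic functions. On its range, define $\mu=k^{-1}(-\Delta)^{-1}$ and $\mathcal A=A-\epsilon^2\Delta$. The scheme reads

$$\mu\mathbf d^{n+1}+\tfrac12\mathcal A(\mathbf y^{n+1}+\mathbf y^n)=P\big(\nabla V(\mathbf y^n)+\tfrac12\mathbf z^n\big). \tag{5.2}$$

Since $V$ is convex with an $L$-Lipschitz gradient, [13, Theorem 2.1.5] gives

$$V(\mathbf y^{n+1})-V(\mathbf y^n)\ge\nabla V(\mathbf y^n)\cdot\mathbf d^{n+1}+\frac{|\mathbf z^{n+1}|^2}{2L},\qquad\mathbf z^n\cdot\mathbf d^n\ge\frac{|\mathbf z^n|^2}L.$$

Testing (5.2) with $\mathbf d^{n+1}$, we find

$$E(\phi^{n+1})+(\mu\mathbf d^{n+1},\mathbf d^{n+1})+\frac{\|\mathbf z^{n+1}\|^2}{2L}\le E(\phi^n)+\tfrac12(\mathbf z^n,\mathbf d^{n+1}). \tag{5.3}$$

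Note that $(\mu\mathbf d^n,\mathbf d^n)=k^{-1}\|\phi^n-\phi^{n-1}\|^2$. If $\phi^{-1}=\phi^0$, then $\mathbf z^0=0$, and (5.3) gives $\widetilde E^1\le E(\phi^0)$.

For $n\ge1$, subtract two consecutive instances of (5.2). With $\mathcal B=\mu+\mathcal A/2$, the result is

$$\mathcal B(\mathbf d^{n+1}+\mathbf d^n)=2\mu\mathbf d^n+\tfrac12P(3\mathbf z^n-\mathbf z^{n-1}).$$

By (5.1) and the arithmetic-geometric mean inequality, the symbol of $\mathcal B$ is at least $5L/4$. Hence $\mu\mathcal B^{-2}\le\mathcal B^{-1}\le4/(5L)$, and

$$\begin{aligned}\tfrac12(\mathbf z^n,\mathbf d^{n+1})&=-\tfrac12(\mathbf z^n,\mathbf d^n)+(\mathbf z^n,\mathcal B^{-1}\mu\mathbf d^n)+\tfrac14\big(\mathbf z^n,\mathcal B^{-1}P(3\mathbf z^n-\mathbf z^{n-1})\big)\\&\le-\frac{\|\mathbf z^n\|^2}{2L}+(\mu\mathbf d^n,\mathbf d^n)+\frac{\|\mathbf z^n\|^2}{5L}+\frac{7\|\mathbf z^n\|^2+\|\mathbf z^{n-1}\|^2}{10L}.\end{aligned}$$

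Insert this in (5.3) and add $\|\mathbf z^n\|^2/(10L)$ to both sides. ∎

For (1.2)–(1.3) we may take $L=A+1$. Theorems 4.1 and 5.1 then give the following.

**Corollary 5.2.** *For the model without slope selection and each $A\ge1/8$, the linear scheme (2.1), (1.3) is energy stable if*

$$k\le\frac{32}{(3A+5)^2}\,\epsilon^2.$$

*There are $\epsilon_A,C_A>0$ such that it is not energy stable if $\epsilon\le\epsilon_A$ and $k\ge C_A\epsilon^2$.*

## 6. Fully discrete schemes

On coarse grids we can also exclude dissipation laws that have no relation to $E$. Let $d=2$, and take a uniform grid of spacing $h$ with an even number of cells in the first direction. In (2.2), replace $\Delta$ by the five-point Laplacian. In the nonlinear term, use the center-to-vertex gradient and the vertex-to-center divergence of [15, section 5.1].

Let $F$ be given by (1.2), and put $q=4/h^2$. The grid functions $\phi_{ij}^n=(-1)^iha_n/2$ solve the resulting scheme exactly when

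$$\frac{(\gamma+\frac12)a_{n+1}-2\gamma a_n+(\gamma-\frac12)a_{n-1}}{kq}+\epsilon^2qXa_n+\omega(A+\epsilon^2q)\delta^2a_n=X[f(a_n)]. \tag{6.1}$$

**Theorem 6.1.** *Assume (1.2) and (2.3). For each sufficiently large $N$ there is an open interval of values of $\epsilon$, all of order $h/N$, for which the finite difference scheme has a nonzero solution with $\phi^{n+N}=-\phi^n$ whenever $k$ is sufficiently large.*

*Proof.* Set

$$b_0=\frac1{\omega A},\qquad p_0=\frac{2b_0f(1/2)}{\pi\gamma},\qquad D=\frac{\pi b_0}{p_0^2}-\frac{\pi\gamma^2}2.$$

For $1/k=0$, (6.1) is the recursion (4.2) with $m=1$ and $\epsilon^2q=\omega A\theta^2$. Choose $\epsilon$ so that the angle in (4.4) is $\vartheta=\pi/N+D\pi^2/N^3$. Drop the index $m$ and write $b=\beta/(\omega A)$, so that $b\to b_0$ as $N\to\infty$.

Start from $a_0=\alpha$ and $a_{-1}=\alpha-p/\vartheta$, with $(\alpha,p)$ in a small closed disk centered at $(1/2,p_0)$. Then

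$$a_n=\alpha R(n)+\Big(\frac{pr^2}\vartheta-b\gamma f(a_{-1})\Big)S(n)+b\sum_{i=0}^{n-1}\big[(1+\gamma)S(n-i)-\gamma S(n-i-1)\big]f(a_i). \tag{6.2}$$

Put $n^*=\min\{n,N-n\}$. For $1\le n<N$, the number $S(n)$ is positive and comparable to $n^*$, and the bracket in (6.2) is $O(n^*+i^*)$. If $a_i\ge pS(i)/(2\vartheta)$ for $1\le i<n$, then $f(a_i)=O(\vartheta/i^*)$, and (6.2) gives $a_n=pS(n)/\vartheta+O(n^*)$. By induction, for large $N$,

$$f(a_i)=\frac\vartheta{pS(i)}(1+O(\vartheta)),\qquad1\le i<N. \tag{6.3}$$

Lemma 4.2 also gives $R(N)\to-1$, $R(N-1)\to-1$, and

$$S(N)=-D\vartheta+o(\vartheta),\qquad S(N)-S(N-1)=-1+\tfrac\pi2\gamma\vartheta+O(\vartheta^2).$$

Moreover $S(N-i)=S(i)(1+O(\vartheta))$ for $1\le i<N$, and the first differences of $S$ are bounded.

By (6.3), the terms $1\le i<N$ in (6.2) contribute $\pi b_0/p+o(1)$ to $a_N$ and $O(\vartheta\ln N)$ to $a_N-a_{N-1}$. The term $i=0$ contributes $-\gamma b_0f(\alpha)+o(1)$ and $-b_0f(\alpha)+o(1)$, respectively. Thus, uniformly on the disk,

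$$a_N+a_0\to\Phi_1:=-Dp+\frac{\pi b_0}p-\gamma b_0f(\alpha),$$

$$(a_N-a_{N-1})+(a_0-a_{-1})\to\Phi_2:=\frac{\pi\gamma}2p-b_0f(\alpha).$$

Both limits vanish at $(1/2,p_0)$. This zero is nondegenerate, because $f'(1/2)\ne0$ and

$$\Phi_1-\gamma\Phi_2=\pi b_0\Big(\frac1p-\frac p{p_0^2}\Big).$$

By stability of the Brouwer degree, the two left sides have a common zero in the disk for every large $N$. For fixed $N$, this remains true under small changes of $(\epsilon,1/k)$. At such a zero, $a_N=-a_0\ne0$ and $a_{N-1}=-a_{-1}$. Since $f$ is odd, $a_{n+N}=-a_n$ for all $n$. ∎

For these parameters, no real-valued function of finitely many consecutive time levels can decrease by a positive multiple of $\|\phi^{n+1}-\phi^n\|^2$ at every step. This follows by summing over one period.

## 7. Concluding remarks

The quadratic hypothesis in the energy law of [15] cannot be weakened if the convex part is to remain arbitrary. For thin film growth without slope selection, each linear splitting (1.3) is stable for $k\le c\epsilon^2$ and fails for $k\ge C\epsilon^2$ when $\epsilon$ is small. Increasing the splitting constant, or passing to another scheme in the family (2.2)–(2.3), does not restore unconditional stability. Some further change to the scheme, such as the regularizations in [4, 11], is therefore needed.

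The counterexamples in Theorem 4.1 have large slopes and are tuned to the scheme. They do not describe typical coarsening data, and they are compatible with uniform energy bounds of the kind proved in [9]. We have not determined how the optimal constant $C_A$ depends on $A$. The periodic solutions of section 6 require $\epsilon\ll h$, and we do not know whether the spatially continuous scheme has periodic solutions for every $A$.
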